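# The price of an unknown dependence radius in online reinforcement learning for group maintenance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance; Factored Markov decision process; Online reinforcement learning; Structure learning; Sample complexity

## Abstract

We study online learning for a line of $K$ components with $N$ states each, where a component's degradation depends on its neighbours within an unknown radius $d$. Xu et al. (2024) learn this radius from a known upper bound $\kappa$, but their bound on the number of non-$\varepsilon$-optimal epochs is exponential in $\kappa$ however small $d$ is. We determine how far this can be improved when the local transition laws are arbitrary and computation is unrestricted. With deterministic policies, any algorithm with a finite guarantee for radius $\kappa$ has sample complexity at least of order $N^{2\kappa-1}/\varepsilon^2$ on a system of independent components. Randomized policies can dispense with $\kappa$, but they cannot attain a bound polynomial in $K$, $N^d$ and $1/\varepsilon$. The best worst-case ratio to a learner who knows $d$ is

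$$\exp\big(\min\{2\kappa\ln N,\ \Lambda\}+o(\Lambda)\big),\qquad \Lambda=\frac{\ln^2(1/\varepsilon)}{2\ln(1/\gamma)}.$$

This holds as $\varepsilon\to0$ with $2\kappa+1\le K=\varepsilon^{-o(1)}$, for fixed $N\ge2$, discount factor $\gamma$, crew size, bound on the set-up cost, and failure probability $\delta\le1/20$.

## 1. Introduction

In multi-component systems such as railway tracks and production lines, the wear of one component affects those near it. A factored Markov decision process (FMDP) exploits this locality. If the influence extends over a radius $d$, a component is described by about $N^{2d+1}$ local transition laws, regardless of the size of the system. However, a decision maker rarely knows $d$.

Xu et al. (2024) address this difficulty for condition-based group maintenance. Their online algorithm starts from small radii and enlarges them when the data require it, up to a known bound $\kappa$. Its probably approximately correct (PAC) guarantee counts the epochs at which the policy is not $\varepsilon$-optimal. That guarantee grows like $N^{4\kappa+2}$ and does not involve the true radii. It thus leaves open whether learning the radius can reduce the sample complexity, and whether $\kappa$ is needed at all.

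We show that the obstacle is exploration. A wide dependence may be visible only after actions that are wasteful if the dependence is narrow. A learner can take such actions without being charged if it takes them with small enough probability. Along a sequence of actions these probabilities multiply, and discounting determines how small the product can be.

Our contributions, all for the worst case over arbitrary local transition laws, are as follows:

- For deterministic policies, as used by Xu et al. (2024), a factor $N^{2\kappa-1}$ is unavoidable even when the components are in fact independent.
- Every algorithm either pays about $N^{2\kappa}$ on systems of logarithmic radius, or pays an extra factor of about $e^\Lambda$ on systems of radius $\kappa$.
- Given exact planning, an algorithm with randomized policies attains this trade-off without any valid upper bound on the radius.
- For fixed model constants and $K=\varepsilon^{-o(1)}$, the two bounds agree, including the constant $1/2$ in $\Lambda$.

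Section 2 reviews related work and Section 3 formulates the problem. Section 4 gives the lower bounds, Section 5 gives the algorithm, and Section 6 compares them. Section 7 concludes. Proofs are in Appendices A–D.

## 2. Related literature

Two lines of research are relevant: (i) structure learning for FMDPs and (ii) exploration under an unknown model class.

### 2.1. Structure learning for FMDPs

Kearns and Koller (1999) and Strehl (2007) give PAC algorithms for a known structure, and Chen et al. (2021) give regret bounds. Strehl et al. (2007) and Diuk et al. (2009) learn the parent sets from a known bound on their size. Rosenberg and Mansour (2021) do so for regret, and prove a lower bound that is exponential in the parent-set size. Such a minimax bound concerns systems whose dependence really is wide. It does not limit what can be achieved when the dependence turns out to be narrow.

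The closest positive results are those of Chakraborty and Stone (2011), who remove the in-degree bound for ergodic FMDPs, and Guo and Brunskill (2017), whose bound depends only on the relevant features under additional assumptions. Our results show that in the unrestricted discounted model no polynomial adaptive guarantee exists. We know of no earlier result that identifies the rate that takes its place.

### 2.2. Exploration under an unknown model class

Marinov and Zimmert (2021) and Zhu and Nowak (2022) establish polynomial trade-offs for model selection in bandit regret. Lattimore and Hutter (2011) show that deterministic agents cannot be strongly asymptotically optimal in general environments, whereas Cohen et al. (2019) construct a randomized agent that is. Our results give a quantitative form of this distinction.

We also use several known devices. These are combination locks (cf. Whitehead, 1991), the bandit change of measure (Mannor & Tsitsiklis, 2004), comparison of nested estimates (Lepski, 1991), optimism about unknown transitions (Brafman & Tennenholtz, 2002), and the escape-probability analysis of Strehl et al. (2006). Our algorithm randomizes by inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Dann et al. (2022) analyse the related $\varepsilon$-greedy rule. The new ingredients are the construction in Theorem 2, which applies to every algorithm, and the matching estimate in Lemma 2.

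**Notations**

| Symbol | Meaning |
|---|---|
| $K,\ N,\ A$ | number of components, states per component, crew size |
| $d^k,\ \kappa$ | radius of component $k$, upper bound on the radii |
| $H,\ \bar V$ | effective horizon $1/(1-\gamma)$, upper bound on discounted cost |
| $\mathcal M_d$ | systems whose radii are all at most $d$ |
| $B_d,\ B_d^*$ | an algorithm's sample complexity on $\mathcal M_d$, and its least possible value |

## 3. The condition-based group maintenance problem

### 3.1. Problem description

We use the model of Xu et al. (2024). At each inspection, the decision maker observes $x\in\mathcal S=\{1,\dots,N\}^K$ and chooses an action from $\mathcal A=\{a\in\{0,1\}^K:\sum_ka^k\le A\}$. A maintained component moves to $z^k\sim P_R^k(\cdot\mid x^k)$, and any other component has $z^k=x^k$. Each component then degrades to

$$y^k\sim P_D^k\big(\cdot\mid z(\mathcal U_k(d^k))\big),\qquad \mathcal U_k(r)=\{k':|k'-k|\le r\}.$$

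In both steps the draws are conditionally independent across components, and both $z$ and $y$ are observed. The laws $P_R^k$ and $P_D^k$ are arbitrary, and $1\le d^k\le K$.

The cost is $c(x,a)=\sum_kc^k(x^k,a^k)+\rho D(a)$. Here $c^k\in[0,1]$ is increasing in $a^k$, and $D(a)$ counts the maximal runs of adjacent maintained components. Fix $\bar\rho\ge0$, and let $\mathcal M_d$ be the class of such systems with $0\le\rho\le\bar\rho$ and all $d^k\le d$. Discounted costs lie in $[0,\bar V]$, where $\bar V=(K+\bar\rho A)H$.

Throughout, $N\ge2$, $A\ge1$, $\kappa\ge1$, $K\ge2\kappa+1$, $\gamma,\varepsilon\in(0,1)$ and $0<\delta\le1/20$.

### 3.2. Model formulation

An algorithm knows the costs and the parameters above, but not the transition laws or the radii. At epoch $t$ it selects a stationary policy $\pi_t$, using its observations and a private random seed. Let $\mathcal F_t$ denote this information. The action $a_t$ is then drawn afresh from $\pi_t(\cdot\mid x_t)$. The algorithm *uses deterministic policies* if each $\pi_t$ is a map $\mathcal S\to\mathcal A$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual discounted cost functions.

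**Definition 1** (*Sample complexity*). Epoch $t$ is a *mistake* if $V^{\pi_t}(x_t)>V^*(x_t)+\varepsilon$. For a given algorithm, $B_d$ is the least $B\in[0,\infty]$ such that, for every system in $\mathcal M_d$ and every initial state, there are at most $B$ mistakes with probability at least $1-\delta$.

This is Definition 1 of Xu et al. (2024), with the inequality in its intended direction. Kakade (2003) uses the algorithm's own continuation cost $\mathbf E[\sum_{s\ge0}\gamma^sc(x_{t+s},a_{t+s})\mid\mathcal F_t]$ in place of $V^{\pi_t}(x_t)$. All our results hold under either convention. In particular, with the *gap* $g(x,a)=Q^*(x,a)-V^*(x)$, both conventions give

$$\sum_a\pi_t(a\mid x_t)\,g(x_t,a)>\varepsilon\quad\Longrightarrow\quad t\text{ is a mistake}.\tag{1}$$

Let $B_d^*$ be the infimum of $B_d$ over all algorithms. This is the best guarantee for a learner who knows $d$. The *price of adaptation* is

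$$F=\inf_{\text{algorithms}}\ \max_{1\le d\le\kappa}\frac{B_d}{B_d^*}.$$

We write $F_{\rm det}$ when the outer infimum is restricted to algorithms that use deterministic policies.

## 4. Lower bounds

### 4.1. Deterministic policies

We first record a benchmark for a known radius, and show that deterministic policies cannot adapt to an unknown one.

**Theorem 1.** *Let $\varepsilon\le\gamma/32$.*

*(i) For $1\le d\le\kappa$, we have $B_d^*\ge N^{2d-1}/2$.*

*(ii) If an algorithm uses deterministic policies and has $B_\kappa<\infty$, then*

$$B_1\ge\frac{\gamma^2N^{2\kappa-1}}{2048\,\varepsilon^2}\ln\frac1{4\delta}.$$

*The bound in (ii) is witnessed by one fixed system with independent components.*

Hence no test for the radius can remove the exponential dependence on $\kappa$ from an algorithm that acts greedily on its estimates.

### 4.2. Arbitrary policies

A randomized policy can try a costly action with small probability and remain $\varepsilon$-optimal. The next theorem limits what this can achieve.

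**Theorem 2.** *Let $h,b\ge1$ be integers such that*

$$\gamma^h>8\varepsilon(h+H),\qquad N^b\ge\max\{h,4\kappa\},\qquad d:=2b+1<\kappa,$$

*and put $\Psi_-=2^h\gamma^{-h(h-1)/2}$. Then every algorithm satisfies*

$$B_d\ge\frac{N^{2\kappa-d}}{16}\qquad\text{or}\qquad B_\kappa\ge\frac{N^{2\kappa-d}}{256}\,\Psi_-.$$

We sketch the proof, which is given in Appendix B. The system offers an overhaul consisting of $h$ consecutive steps. Step $i$ costs $2\varepsilon\gamma^{1-i}$, so every step has the same small present value when the overhaul begins. In the narrow system the overhaul is useless. A learner that avoids mistakes can therefore take step $i$ with probability at most $\gamma^{i-1}/2$, and completes an attempt with probability at most $1/\Psi_-$.

In the wide system, an outcome that looks like a coin toss is determined by a counter of completed overhauls, and about half of the overhauls are profitable. The two systems cannot be distinguished until the counter repeats a value.

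The factor is large at moderate accuracies. For $\gamma=0.8$, the value used by Xu et al. (2024), we can take $\Psi_->10^6$ at $\varepsilon=10^{-3}$ and $\Psi_->10^{18}$ at $\varepsilon=10^{-4}$. It is also exponential in the horizon: if $\gamma\ge1/2$ and $\varepsilon<1/(64H)$, then $h=\lfloor H\rfloor$ is admissible.

## 5. Online learning without a bound on the radius

### 5.1. An online PAC learning algorithm

The algorithm takes a guess $r_0\in\{1,\dots,K\}$ of the radius, which may be wrong. Set

$$\eta=\frac{\varepsilon}{8H},\qquad \zeta=\frac{\eta}{4K\bar V},\qquad T=\left\lceil\frac{\ln(8\bar V/\varepsilon)}{\ln(1/\gamma)}\right\rceil,\qquad m=\left\lceil\frac1{2\zeta^2}\ln\frac{2^{N+2}K^2N^K}{\delta}\right\rceil.$$

Data are stored in *rows*. A transition $(x,a,z,y)$ *uses* the following rows:

- the repair row $(k,x^k)$, with outcome $z^k$, for each maintained component $k$;
- the degradation row $(k,r,z(\mathcal U_k(r)))$, with outcome $y^k$, for each $k$ and each $1\le r\le K$.

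A row is *full* once it has been used $m$ times. Its estimate is the empirical law of its first $m$ outcomes and is never revised. If a degradation row is full, so is its restriction to any smaller radius. Distances between laws are in total variation.

**Algorithm 1** (Optimism with inverse-gap exploration). At each epoch $t$:

1. For each $k$, let $r^k$ be the smallest $r\ge r_0$ that passes the following test: every full row of component $k$ with radius greater than $r$ has an estimate within $2\zeta$ of the estimate of its restriction to radius $r$.
2. Form a kernel $\hat P$ from the repair rows and the degradation rows of radii $r^k$. Replace each row that is not full by the zero vector, so that $\hat P$ is substochastic.
3. Solve $\hat Q=c+\gamma\hat P\hat V$ with $\hat V(x)=\min_a\hat Q(x,a)$. Let $\hat a(x)$ be the first minimizer in a fixed order, and let $\hat g(x,a)=\hat Q(x,a)-\hat V(x)$.
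4. For $a\ne\hat a(x)$, set
$$\pi_t(a\mid x)=\frac1{|\mathcal A|}\cdot\frac{\eta}{\eta+\hat g(x,a)},$$
and give $\hat a(x)$ the remaining probability.
5. Draw $a_t$, observe the transition, and update the rows.

For all $x$ and $a$, including $a=\hat a(x)$, this policy satisfies

$$\pi_t(a\mid x)\ge\frac{\eta}{|\mathcal A|(\eta+\hat g(x,a))},\qquad \sum_{a'}\pi_t(a'\mid x)\,\hat g(x,a')\le\eta.\tag{2}$$

### 5.2. Sample complexity

**Theorem 3.** *Let $\bar d^k=\max\{d^k,r_0\}$ and $\Psi_+=(T|\mathcal A|)^T\gamma^{-T(T+1)/2}$. On any system, with probability at least $1-\delta$, Algorithm 1 makes at most*

$$2T\,\Phi\left(2m\sum_{k=1}^KN^{2\bar d^k+1}+\ln\frac{2T}\delta\right)$$

*mistakes, where $\Phi=8\bar V/\varepsilon$ if all $d^k\le r_0$, and $\Phi=\Psi_+$ otherwise. In the first case, the bound also holds when $\pi_t$ is replaced by the deterministic policy $\hat a$.*

The bound is polynomial in $N^{2r_0+1}$ and the other parameters when the guess is valid. When the guess is wrong, the bound remains linear in the true number of local transition laws.

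The proof in Appendix C mirrors the lower bound. Suppose that the model overestimates the optimal cost of a state. Along optimal actions, the expected excess must grow by a factor of about $1/\gamma$ per step until it reaches a transition with too little data. The apparent gap of an optimal action is bounded by the excess that follows it. By (2), the algorithm therefore takes the $i$th step with probability about $\gamma^i$, and the product of these probabilities gives $\Psi_+$.

## 6. The price of adaptation

We now combine the bounds. Put $\ell=\ln(1/\varepsilon)$, $\Lambda=\ell^2/(2\ln(1/\gamma))$ and $R=\ell\ln(K\ell)$. Define the profiles

$$\beta_r(d)=\begin{cases}2r\ln N,&d\le r,\\ 2d\ln N+\Lambda,&d>r.\end{cases}$$

**Theorem 4.** *Fix $N,A,\gamma,\bar\rho$ and $\delta$, on which alone the implied constants depend. Let $\varepsilon$ be sufficiently small and $2\kappa+1\le K\le1/\varepsilon$. There is $d_0=O(\ln(K\ell))$ such that the following hold.*

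*(i) For each $r\le\kappa$, Algorithm 1 with $r_0=r$ has $\ln B_d\le\beta_r(d)+O(R)$ for all $d\le\kappa$.*

*(ii) For every algorithm there is $r\le\kappa$ such that $\ln B_d\ge\beta_r(d)-O(R)$ for all $d_0\le d\le\kappa$.*

*(iii) The prices of adaptation satisfy*

$$\ln F=\min\{2\kappa\ln N,\ \Lambda\}+O(R),\qquad \ln F_{\rm det}=2\kappa\ln N+O(\ell).$$

*(iv) There is no constant $C$ for which an algorithm, even one given $\kappa$, achieves $B_d\le(KN^d/\varepsilon)^C$ for all such $\varepsilon,K,\kappa$ and all $d\le\kappa$.*

When $K=\varepsilon^{-o(1)}$, we have $R=o(\Lambda)$. Parts (i) and (ii) then describe all achievable guarantees for radii between $d_0$ and $\kappa$, up to factors $e^{o(\Lambda)}$. In effect, every algorithm chooses a radius $r$. It pays for radius $r$ even when the dependence is narrower, and it pays the extra factor $e^\Lambda$ when the dependence is wider.

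## 7. Concluding remarks

We have determined the worst-case cost of not knowing the dependence radius in the model of Xu et al. (2024). Their factor $N^{4\kappa+2}$ can be reduced to $N^{2\kappa+O(1)}$, but $\kappa$ cannot be replaced by the true radius in any polynomial guarantee. Randomization permits that replacement at a quasi-polynomial price with leading exponent $\Lambda$.

The results have three limitations. First, Algorithm 1 plans exactly, and we make no claim about its running time. The lower bounds hold for any running time. Second, the hard systems use the full freedom of the model: some components cannot be repaired, and some do not deteriorate monotonically. Adaptation may be cheaper under monotone degradation. Third, the constant in $\Lambda$ is sharp only for $K=\varepsilon^{-o(1)}$, and Theorem 4(ii) does not cover radii below $d_0$.

## Appendix A. Proof of Theorem 1

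The systems in Appendices A and B have $\rho=0$ and are built from three kinds of component.

- The *switch* starts in state 1. Leaving it alone is free. Maintaining it costs $s$ and moves it to state $N$, and degradation always returns it to state 1. Its post-action state thus shows whether it was maintained.
- A *gauge* costs $1/2$ per epoch in state 1 and nothing otherwise. Degradation takes it to state 1 (it *fails*) or to state $N$. No transition depends on its state.
- All other components have no running cost. Those given no role stay in state 1.

Maintaining any component other than the switch costs an additional $1/2$ and has no effect, so it only increases the gap.

**Proof of (i).** Use positions $1,\dots,2d+1$. Put a gauge, called the *target*, at the centre, and the switch at position 1. The other $2d-1$ components are redrawn uniformly at every epoch. Their configuration is the *context* $u$, which takes $X=N^{2d-1}$ values.

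Let $s=\gamma/8$, and let $(\theta_u)$ be independent fair bits. If the switch is maintained in context $u$, the target fails exactly when $\theta_u=1$. Otherwise it fails with probability $1/2$. Each such system lies in $\mathcal M_d$. Maintenance changes the discounted cost by $3\gamma/8$ if $\theta_u=1$ and by $-\gamma/8$ if $\theta_u=0$. The wrong decision therefore has gap at least $\gamma/8$.

Almost surely every context occurs. At the first occurrence of $u$, let $p$ be the probability that the policy maintains the switch. Call $u$ *lost* if $\theta_u=\mathbf 1\{p\ge1/2\}$. That epoch is then a mistake by (1), since $\gamma/16>\varepsilon$. The bit $\theta_u$ is independent of the past and of the bits of earlier contexts, so the successive indicators of loss are independent fair bits.

Thus at least $X/2$ contexts are lost with probability at least $1/2$. The same holds for some fixed $\theta$, and so $B_d\ge X/2$. □

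**Proof of (ii).** Use the same layout with $\kappa$ in place of $d$, so that $X=N^{2\kappa-1}$. Let $s=2\varepsilon$ and $\Delta=8\varepsilon/\gamma\le1/4$. In $M_0$ the target always fails with probability $1/2$, so all components are independent. The system $M_u\in\mathcal M_\kappa$ differs only in that the failure probability is $1/2-\Delta$ when the switch is maintained in context $u$.

In $M_0$, maintaining the switch has gap at least $2\varepsilon$. In $M_u$, not maintaining it in context $u$ has gap at least $\gamma\Delta/2-2\varepsilon=2\varepsilon$. For deterministic policies, each such decision is a mistake by (1).

Suppose that on $M_0$ there are at most $B<\infty$ mistakes with probability at least $1-\delta$. Put $n=\lfloor4B/X\rfloor$, and let $E_u$ be the event that the switch is maintained at most $n$ times in context $u$. When there are at most $B$ mistakes, $E_u$ holds for at least $3X/4$ contexts. Hence some $u$ has $\mathbf P_0(E_u)\ge\frac34(1-\delta)\ge\frac12$. In $M_u$ the context $u$ recurs infinitely often, so $B_\kappa<\infty$ implies $\mathbf P_u(E_u)\le\delta$.

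Generate both processes from common randomness, together with a list of target outcomes to be used when the switch is maintained in context $u$. The event $E_u$ depends only on the common randomness and the first $n$ entries of the list. Write $\mathrm{kl}$ for Bernoulli relative entropy. Data processing gives

$$4n\Delta^2\ge n\,\mathrm{kl}\big(\tfrac12,\tfrac12-\Delta\big)\ge\mathrm{kl}\big(\mathbf P_0(E_u),\mathbf P_u(E_u)\big)\ge\tfrac12\ln\tfrac1\delta-\ln2.$$

Therefore $B\ge nX/4\ge X\ln(1/(4\delta))/(32\Delta^2)$, as claimed. □

## Appendix B. Proof of Theorem 2

***Step 1. The systems.***

Put $L=N^b$, $n=\lfloor(2\kappa-2)/b\rfloor-1$ and $X=(L-1)^n$. Since $nb\ge2\kappa-d$ and $n\le L/2$,

$$X\ge L^n(1-n/L)\ge\tfrac12N^{2\kappa-d}.\tag{B.1}$$

Place a gauge, the *target*, at position $\kappa+1$. Fill the other positions in $\{1,\dots,2\kappa+1\}$ from the left, in the following order:

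1. a second gauge, the *meter*;
2. the switch, with $s=\varepsilon$;
3. a block of $b$ components that stores a *stage* $i\in\{1,\dots,h\}$, initially 1;
4. $n$ blocks of $b$ components that store digits $w_1,\dots,w_n\in\{0,\dots,L-1\}$, initially 0.

Unused configurations of the stage block are read as stage 1. If the switch is maintained at a stage $i<h$, the next stage is $i+1$. In all other cases the next stage is 1. Maintaining the switch at stage $h$ is a *completion*.

Let $e_1$ be the indicator of a completion, and let $e_{l+1}=\mathbf 1\{w_l=L-1\}$ for $1\le l\le n$. The digits are updated simultaneously by

$$w_l'=w_l-(L-1)e_{l+1}+e_l\in\{0,\dots,L-1\}.$$

By telescoping, $\sum_lw_l(L-1)^{l-1}$ changes by $e_1-e_{n+1}X$. Its residue $\nu$ modulo $X$ thus equals the number of earlier completions modulo $X$, even while carries are in transit.

Let $g_i=2\varepsilon\gamma^{1-i}$. If the switch is maintained at stage $i$, the meter fails with probability $2(g_i-\varepsilon)/\gamma$. This is at most $4\varepsilon\gamma^{-h}<1$. If the switch is not maintained, the meter does not fail. The switch and the meter together thus charge an expected discounted cost of exactly $g_i$.

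In $M_0$, the target fails with probability $1/2$ at every epoch. The longest dependence in $M_0$ is that of the first digit block on the switch. It spans at most $2b$ positions, plus one if it crosses the target. Hence $M_0\in\mathcal M_d$.

For $\theta\in\{0,1\}^X$, indexed by $0,\dots,X-1$, the system $M_\theta$ differs from $M_0$ only at completions. There the target fails exactly when $\theta_\nu=1$. The target is within distance $\kappa$ of everything it reads, so $M_\theta\in\mathcal M_\kappa$. All these systems have the same costs and initial state.

***Step 2. Which epochs are mistakes.***

Call an epoch at stage $i$ *bold* if the policy maintains the switch with probability greater than $\gamma^{i-1}/2$, and *timid* otherwise.

In $M_0$ it is optimal never to maintain, and maintaining the switch at stage $i$ has gap at least $g_i$. By (1),

$$\text{every bold epoch is a mistake in }M_0.\tag{B.2}$$

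In $M_\theta$, on the reachable states,

$$V^*(x)=c(x,0)+\gamma H/4+J(i,\nu).$$

Here $J$ is the optimal cost of the deterministic problem on pairs $(i,\nu)$ in which doing nothing is free, maintenance costs $g_i$, and a completion costs a further $\gamma(2\theta_\nu-1)/4$. If $\theta_\nu=0$, one completion followed by inaction gives

$$J(1,\nu)\le\sum_{i=1}^h\gamma^{i-1}g_i-\frac{\gamma^h}4=2\varepsilon h-\frac{\gamma^h}4<-2\varepsilon H.$$

Not maintaining the switch at $(1,\nu)$ leaves this pair unchanged, so its gap is at least $-(1-\gamma)J(1,\nu)>2\varepsilon$. A timid policy does so with probability at least $1/2$. By (1),

$$\text{every timid epoch at stage 1 with }\theta_\nu=0\text{ is a mistake in }M_\theta.\tag{B.3}$$

***Step 3. A coupling.***

Draw $\theta$ uniformly. Run the algorithm on $M_0$, using $\theta_j$ as the target's coin at the $(j+1)$st completion for $0\le j<X$. Each bit is used at most once, so the run has the correct law for $M_0$.

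Let *phase* $j$ consist of the epochs preceded by exactly $j$ completions. Conditionally on $\theta$, the run also has the law of a run on $M_\theta$ until the end of phase $X-1$. Let $Z_j\in[0,\infty]$ be the number of timid epochs at stage 1 in phase $j$, with $Z_j=0$ if the phase never starts.

Assume that $B_d\le X/8$ and $B_\kappa<\infty$. By (B.2) and (B.3), each of the events

$$E_1=\{\text{at most }X/8\text{ epochs are bold}\},\qquad E_2=\Big\{\sum_{j<X:\ \theta_j=0}Z_j\le B_\kappa\Big\}$$

has probability at least $1-\delta$.

***Step 4. Counting.***

The bit $\theta_j$ is first used in the transition that ends phase $j$, so it is independent of $Z_j$. The events $\{Z_j=\infty\}$ are disjoint. Therefore $E_3=\{Z_j<\infty\text{ for all }j<X\}$ satisfies

$$\mathbf P(E_3^c)=2\sum_{j<X}\mathbf P(Z_j=\infty,\ \theta_j=0)\le2\,\mathbf P(E_2^c)\le2\delta.$$

A phase that starts and never ends returns to stage 1 infinitely often. Hence all $X$ phases end on $E_1\cap E_3$.

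Call phase $j$ *quick* if it ends, contains no bold epoch, and has $Z_j\le\Psi_-/32$. An *attempt* begins at each epoch at stage 1. Given the past, an attempt reaches a completion through $h$ timid epochs with probability at most

$$\prod_{i=1}^h\frac{\gamma^{i-1}}2=\frac1{\Psi_-}.$$

In a quick phase, one of the first $\lfloor\Psi_-/32\rfloor$ attempts does so. Each phase is therefore quick with probability at most $1/32$. By Markov's inequality, the event $E_4$ that at most $X/8$ of the first $X$ phases are quick has probability at least $3/4$. By symmetry, the event $E_5$ that at least $X/2$ bits of $\theta$ are zero has probability at least $1/2$.

Since $4\delta+\frac14+\frac12<1$, the five events occur together with positive probability. On their intersection, at least $X/2-X/8-X/8=X/4$ phases have $\theta_j=0$ and $Z_j>\Psi_-/32$. Then $E_2$ gives $B_\kappa\ge X\Psi_-/128$.

Thus either $B_d>X/8$ or $B_\kappa\ge X\Psi_-/128$. Together with (B.1), this proves the theorem. □

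## Appendix C. Proof of Theorem 3

Consider a repair row, or a degradation row of component $k$ with radius at least $\bar d^k$. At every use, its outcome has the same conditional law given the past. Its first $m$ outcomes, padded with independent draws if necessary, are therefore independent and identically distributed. By Hoeffding's inequality and a union bound over subsets of $\{1,\dots,N\}$, their empirical law errs by more than $\zeta$ with probability at most $2^Ne^{-2m\zeta^2}$.

There are at most $2K^2N^K$ rows. Hence the event $\mathscr E$ that all these estimates are accurate to within $\zeta$ has probability at least $1-\delta/2$.

Call the repair rows and the degradation rows of radii $\bar d^k$ the *true rows*. On $\mathscr E$, the following hold at every epoch.

- We have $r^k\le\bar d^k$, because $\bar d^k$ passes the test in Step 1 of the algorithm.
- The radius $r^k$ never decreases, because a failed test stays failed.
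- If a true degradation row is full, then its restriction to radius $r^k$ is full, and the estimate of that restriction is within $3\zeta$ of the law of the true row.

In the next two lemmas we freeze the data held at some epoch on $\mathscr E$, and write $\pi$ for the resulting policy. Expectations refer to a fresh run of the true system. A transition is *familiar* if all the true rows that it uses are full, and $\mathcal N$ denotes this event.

**Lemma 1.** *For every $(x,a)$ and $f:\mathcal S\to[0,\bar V]$,*

$$\mathbf E[f(y)\mathbf 1_{\mathcal N}]-\eta\ \le\ \hat Pf(x,a)\ \le\ \mathbf E[f(y)\mathbf 1_{\mathcal N}]+\bar V\,\mathbf P(\mathcal N^c)+\eta.$$

*If all $d^k\le r_0$, the term $\bar V\,\mathbf P(\mathcal N^c)$ can be omitted.*

**Proof.** If $(x,a)$ uses a repair row that is not full, then $\hat Pf(x,a)=0$ and $\mathcal N$ is empty, so the claims hold.

Otherwise $\mathcal N$ is determined by $z$, and the estimated and true laws of $z$ are within $K\zeta$. Let $\hat G(z)$ and $G(z)$ be the integrals of $f$ under the estimated and true degradation kernels. Then $|\hat Pf(x,a)-\mathbf E\hat G(z)|\le K\zeta\bar V$. On $\mathcal N$ we have $|\hat G-G|\le3K\zeta\bar V$, and off $\mathcal N$ we have $0\le\hat G\le\bar V$. Since $4K\zeta\bar V=\eta$, both inequalities follow.

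If all $d^k\le r_0$, then $r^k=\bar d^k$ for every $k$, so $\hat G=0$ off $\mathcal N$. □

Let $\tau\in\{0,1,\dots,\infty\}$ be the index of the first unfamiliar transition when $\pi$ is run from $x$. Put $W=\hat V-V^*$, so that $W\le\bar V$.

**Lemma 2.** *If $W(x)\ge3\eta H$, then $\mathbf P_x^\pi(\tau<T)\ge1/\Psi_+$. If all $d^k\le r_0$, then $W\le\eta H$ everywhere.*

**Proof.** Let $a$ be optimal at $x$ in the true system. By Lemma 1 and $V^*\ge0$,

$$W(x)+\hat g(x,a)=\hat Q(x,a)-Q^*(x,a)\le\gamma\,\mathbf E\big[W(y)\mathbf 1_{\mathcal N}+\bar V\mathbf 1_{\mathcal N^c}\big]+\eta.\tag{C.1}$$

If all $d^k\le r_0$, the term in $\bar V$ is absent. Then $\max W^+\le\gamma\max W^++\eta$, which proves the second claim.

For the first claim, define levels $v_j=\eta H(2+\gamma^{-j})$ for $0\le j\le T+1$. They satisfy

$$v_0=3\eta H,\qquad v_T>\bar V,\qquad \gamma v_{j+1}=v_j-2\eta,\qquad v_{j+1}-v_j=\eta\gamma^{-j-1}.$$

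Put $\alpha_i=\gamma^i/(T|\mathcal A|)$. We prove by downward induction on $j$ that

$$W(x)\ge v_j\quad\Longrightarrow\quad\mathbf P^\pi_x(\tau<T-j)\ge\prod_{i=j+1}^T\alpha_i.\tag{C.2}$$

For $j=T$ the hypothesis never holds. Let $j<T$ and $W(x)\ge v_j$. Define $Y=W(y)$ on $\mathcal N$ and $Y=v_{T+1}$ off $\mathcal N$. By (C.1),

$$\gamma\,\mathbf E[Y-v_{j+1}\mid x,a]\ge v_j+\hat g(x,a)-\eta-(v_j-2\eta)=\eta+\hat g(x,a).$$

Since $Y\le v_{T+1}$, we also have

$$Y-v_{j+1}\le\sum_{i=j+1}^T(v_{i+1}-v_i)\mathbf 1\{Y\ge v_i\}.$$

Combining the two inequalities gives

$$\sum_{i=j+1}^T\gamma^{-i}\,\mathbf P(Y\ge v_i\mid x,a)\ge\frac{\eta+\hat g(x,a)}\eta.$$

By (2), some $i\in\{j+1,\dots,T\}$ therefore satisfies $\pi(a\mid x)\,\mathbf P(Y\ge v_i\mid x,a)\ge\alpha_i$.

On $\{Y\ge v_i\}$, either the transition is unfamiliar, or $W(y)\ge v_i$ and the induction hypothesis applies at $y$. Since $1+T-i\le T-j$ and every $\alpha_l\le1$,

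$$\mathbf P_x^\pi(\tau<T-j)\ge\alpha_i\prod_{l=i+1}^T\alpha_l\ge\prod_{l=j+1}^T\alpha_l.$$

This proves (C.2). The case $j=0$ is the first claim. □

**Proof of Theorem 3.** Call an epoch *informative* if it uses a true row that is not yet full, or if its data change $\hat P$.

***Step 1. There are few informative epochs.***

Work on $\mathscr E$. The kernel $\hat P$ changes only when some $r^k$ increases or when one of the rows in $\hat P$ becomes full. The former happens at most $K^2$ times. In the latter case, the corresponding true row was not yet full, because $r^k\le\bar d^k$. Since $m\ge K$, the number of informative epochs is at most

$$m\sum_k\big(N+N^{2\bar d^k+1}\big)+K^2\le I:=2m\sum_kN^{2\bar d^k+1}.$$

***Step 2. A mistake makes an informative epoch likely.***

Let $\xi_t$ be the indicator that one of the epochs $t,\dots,t+T-1$ is informative, and let $q_t=\mathbf E[\xi_t\mid\mathcal F_t]$. Consider a history at epoch $t$ that is consistent with $\mathscr E$, and freeze its data. Up to and including the first informative epoch, the actual run coincides with a run of $\pi_t$. That epoch comes no later than the first unfamiliar transition, so $\mathbf P_{x_t}^{\pi_t}(\tau<T)\le q_t$.

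By (2) and Lemma 1, every state $x$ satisfies

$$\hat V(x)\ge\mathbf E^{\pi_t}\big[c(x,a)+\gamma\hat V(y)\mathbf 1_{\mathcal N}\big]-2\eta.$$

By iteration, the expected discounted cost of $\pi_t$ from $x_t$, up to and including step $\tau$, is at most $\hat V(x_t)+2\eta H$. Hence both $V^{\pi_t}(x_t)$ and the algorithm's continuation cost are at most

$$\hat V(x_t)+2\eta H+\bar V(q_t+\gamma^T).$$

Suppose that $q_t<1/\Phi$. Since $1/\Psi_+\le\gamma^T\le\eta H/\bar V$, the last display is at most $\hat V(x_t)+4\eta H$ in both cases of the theorem. By Lemma 2, $W(x_t)<3\eta H$. The excess over $V^*(x_t)$ is thus below $7\eta H<\varepsilon$. So on $\mathscr E$, every mistake has $q_t\ge1/\Phi$.

***Step 3. Counting the mistakes.***

We have $\mathbf E[e^{-\xi_t}\mid\mathcal F_t]\le e^{-q_t/2}$, and $\xi_t$ is $\mathcal F_{t+T}$-measurable. Along each residue class of $t$ modulo $T$, the partial products of $e^{q_t/2-\xi_t}$ therefore form a nonnegative supermartingale. By the maximal inequality and a union bound, with probability at least $1-\delta/2$ every class satisfies

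$$\sum q_t\le2\sum\xi_t+2\ln(2T/\delta).$$

The windows within a class are disjoint, so $\sum\xi_t\le I$ on $\mathscr E$. Summing over the $T$ classes and using Step 2 gives at most $2T\Phi\,(I+\ln(2T/\delta))$ mistakes.

The first inequality in (2) was used only for the first claim of Lemma 2. It is not needed when all $d^k\le r_0$, so in that case the proof also covers the policy $\hat a$. □

## Appendix D. Proof of Theorem 4

Write $\lambda=\ln(1/\gamma)$. Since $3\le K\le1/\varepsilon$, we have $T=\ell/\lambda+O(\ln K)$, $\ln m=O(\ell)$ and $\ln|\mathcal A|\le A\ln(K+1)$. Hence

$$\ln\Psi_+=\tfrac12\lambda T(T+1)+T\ln(T|\mathcal A|)=\Lambda+O(R).$$

Theorem 3 now gives (i). With $r_0=d$, Theorem 3 and Theorem 1(i) also give

$$\ln B_d^*=2d\ln N+O(\ell)\qquad(1\le d\le\kappa).\tag{D.1}$$

For (ii), take

$$h=\lfloor(\ell-2\ln\ell)/\lambda\rfloor,\qquad b=\lceil\log_N\max\{h,4\kappa\}\rceil,\qquad d_0=2b+1.$$

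For small $\varepsilon$ we have $\gamma^h\ge\varepsilon\ell^2>8\varepsilon(h+H)$. Moreover, $\ln\Psi_-=\Lambda+O(\ell\ln\ell)$ and $d_0=O(\ln(K\ell))$. There is nothing to prove if $d_0>\kappa$.

Otherwise, let $r$ be the largest integer in $(d_0,\kappa]$ with $B_r<N^{2r-d_0}\Psi_-/256$, and let $r=d_0$ if there is none. For $d>r$, the claim follows from the choice of $r$. If $r>d_0$, Theorem 2 with $r$ in place of $\kappa$ gives

$$B_d\ge B_{d_0}\ge N^{2r-d_0}/16\qquad(d_0\le d\le r).$$

If $r=d_0$, the remaining case $d=d_0$ follows from (D.1). This proves (ii).

For (iii), apply (i) with $r=\kappa$ and with $r=1$, and use (D.1). This gives the upper bound on $\ln F$. For the lower bound, suppose first that $d_0>\kappa$. Then $2\kappa\ln N=O(R)$, and $F\ge1$ suffices. If $d_0\le\kappa$, take $r$ from (ii). There are two cases:

- If $r=\kappa$, then $\ln(B_{d_0}/B_{d_0}^*)\ge2\kappa\ln N-O(R)$.
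- If $r<\kappa$, then $\ln(B_\kappa/B_\kappa^*)\ge\Lambda-O(R)$.

The formula for $F_{\rm det}$ follows from (D.1), Theorem 1(ii), and the deterministic version of Theorem 3 with $r_0=\kappa$.

For (iv), take $\kappa=\lceil\ell^{3/2}\rceil$ and $K=2\kappa+1$. The proposed bound would give $\ln B_{d_0}=O(\ell)$ and $\ln B_\kappa=O(\ell^{3/2})$. Theorem 2 requires $\ln B_{d_0}=\Omega(\ell^{3/2})$ or $\ln B_\kappa=\Omega(\ell^2)$. This is a contradiction for small $\varepsilon$. □
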